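# Minimax Regret of Online Stochastic Games That Are Nonconvex Through a Linear Aggregate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online stochastic aggregative games whose costs are convex when the aggregate is held fixed, but may lose convexity once a player's influence on the aggregate is counted. There are $N$ players, the aggregate is linear and $n$-dimensional, and the costs satisfy a one-sided smoothness condition of order $\beta\in[1,2]$ in the aggregate. In each round, a player receives one bounded unbiased sample of its two partial gradients at the decision it played. We show that the minimax static regret is

$$\sqrt T\,\max\{1,\sqrt T/N\}^{\kappa},\qquad \kappa=\max\Big\{\frac13,\frac{n}{n+2\beta}\Big\},$$

up to logarithms, constants depending on $n$, and the square root of the averaging time of the network. The upper bound holds with high probability and does not depend on the dimension of the decisions. It is attained by a distributed algorithm over time-varying unbalanced networks. The algorithm also keeps the violation of time-varying convex coupled constraints sublinear whenever some fixed profile satisfies all of them. The lower bound uses time-invariant games with decisions of dimension $O(n+\ln T)$, and for $\beta=2$ a known linear price suffices. Linearity of the aggregate cannot be dropped: one quadratic aggregate can force regret of order $T/N$.

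## I. Introduction

In an online aggregative game, the players act repeatedly, and each cost depends on the player's own decision and on an average of all decisions. Distributed algorithms for online games with coupled constraints were developed in [2], [3]. Du and Meng [1] treated aggregative games with sampled gradients over time-varying unbalanced networks. For small $a>0$, they gave high probability bounds of order $T^{1/2+a}$ on regret and $T^{3/4+a}$ on constraint violation, and they proposed nonconvex costs as the next problem.

The analysis in [1] requires $x_i\mapsto f_{i,t}(x_i,\sigma(x))$ to be convex. This restricts both the player's technology and the way prices react to the aggregate $\sigma$. The second restriction is the harder one to justify. A generator with linear costs already faces a nonconvex problem if the price curve has a steep stretch followed by a flat one. Gradient play can then have linear regret (Section IV). We therefore assume convexity only for a fixed aggregate, and ask what regret is achievable.

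Existing work on nonconvex online learning leaves this question open. One line weakens the criterion to local or linearized regret [4], [5], [6], which does not bound regret in the actual costs. A second line keeps the criterion but needs whole loss functions or a global optimization oracle [7], [8]. A third uses observed cost values and treats the loss as an arbitrary Lipschitz function [9], [10]. Its optimal rate is $T^{(d+1)/(d+2)}$ for $d$-dimensional decisions, which is nearly linear when $d$ is large. Offline, nonconvexity along a few linear forms can be handled by slicing the domain along those forms [11]. Online, the difficulty is that one gradient per round has to serve all the slices.

The contributions are as follows.

i) For linear aggregates and costs that are convex at a fixed aggregate, we give a distributed algorithm that attains the rate in the abstract with high probability (Theorem 1). It uses samples of the two partial gradients and no cost values.

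ii) We prove a lower bound with the same dependence on $T$ and $N$ (Theorem 2). Apart from the network factor, the rate is $\sqrt T$ until $T\approx N^2$. After that, the exponent of $T$ is $\max\{2/3,(n+\beta)/(n+2\beta)\}$. For nonlinear aggregates, no sublinear bound can hold uniformly in the decision dimension (Theorem 3).

iii) The main tool is a quantization lemma (Lemma 2). Any weighted finite set in the unit ball of $\mathbb R^n$ can be split at random into $2^{kn}$ groups so that replacing each point by its group's barycenter has average bias $O(n4^{-k})$. A fixed grid guarantees only order $2^{-k}$.

Section II formulates the problem. Section III presents the algorithm and the results, Section IV gives an example, and Section V concludes. The proofs are in the Appendix.

*Notations:* $[N]=\{1,\dots,N\}$, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. $\Pi_Y$ is the projection onto $Y$, and $[\cdot]_+$ is the positive part. $\nabla_1$ and $\nabla_2$ are the partial gradients in the first two arguments. The letter $c$ in a theorem denotes a positive absolute constant. If $Y$ is closed and convex and $z_{t+1}=\Pi_Y[z_t-\eta a_t]$, then every $y\in Y$ satisfies [12]

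$$\sum_t\langle a_t,z_t-y\rangle\le\frac{\|z_1-y\|^2}{2\eta}+\frac\eta2\sum_t\|a_t\|^2. \tag{1}$$

## II. Preliminaries

### A. Graph Theory

Between rounds $t$ and $t+1$, the players communicate once over a directed graph with weight matrix $\mathcal W_t=[w_{ij,t}]$. Here $w_{ij,t}>0$ exactly when $i$ hears $j$. The network model is that of [1].

**Assumption 1.** Each $\mathcal W_t$ is column-stochastic with positive diagonal, and its positive entries are at least $\underline w>0$. The union of any $U$ consecutive graphs is strongly connected.

Fix a horizon $T\ge4$. Call $D$ an *averaging time* if every product $\Phi=\mathcal W_{s+D-1}\cdots\mathcal W_s$ satisfies

$$\Big|\pi_{ij}-\frac1N\Big|\le\frac1{N^2T}\quad\text{for all }i,j,\qquad\text{where }\pi_{ij}:=\frac{\Phi_{ij}}{\sum_l\Phi_{il}}. \tag{2}$$

In push-sum [13], each player $j$ starts from a pair $(a_j,1)$, the pairs are mixed with the weights, and each player outputs the ratio of its two entries. After $D$ steps, player $i$ outputs $\sum_j\pi_{ij}a_j$. Since (2) makes $\Phi$ positive, $D$ steps of taking maxima over in-neighbors give every player the exact network maximum.

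**Lemma 1.** Under Assumption 1, $D=NU\lceil r^{-1}\ln(NT/r)\rceil$ is an averaging time, where $r=\underline w^{NU}$.

*Proof:* See Appendix A.

Thus $D=O(\ln T)$ on a fixed network. Well-connected networks admit much smaller values than Lemma 1 gives. For example, $D=1$ on the complete graph with uniform weights.

### B. Problem Formulation

In round $t$, player $i$ chooses $x_{i,t}\in X_i\subset\mathbb R^{d_i}$ and incurs the cost $f_{i,t}(x_{i,t},\sigma(x_t))$, where

$$f_{i,t}(x_i,\sigma)=\mathbb E\,F_{i,t}(x_i,\sigma,\xi_i),\qquad \sigma(x)=\frac1N\sum_{j=1}^NB_jx_j\in\mathbb R^n.$$

The players share the $m$ constraints $g_t(x):=\sum_ig_{i,t}(x_i)\le0$. The costs, constraints and graphs are arbitrary sequences fixed in advance. We normalize all bounds to one.

**Assumption 2.** Each $X_i$ is a nonempty compact convex subset of the unit ball, and $\|B_i\|\le1$. Each component of $g_{i,t}$ is convex and continuously differentiable, with value and gradient bounded by $1$ in norm on $X_i$.

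**Assumption 3.** Each $f_{i,t}$ is continuously differentiable on $X_i\times\mathbb B$, and:

i) $f_{i,t}(\cdot,\sigma)$ is convex for every fixed $\sigma\in\mathbb B$;

ii) for a given $\beta\in[1,2]$, all $x_i\in X_i$ and all $\sigma,\sigma'\in\mathbb B$,

$$f_{i,t}(x_i,\sigma')\le f_{i,t}(x_i,\sigma)+\langle\nabla_2f_{i,t}(x_i,\sigma),\sigma'-\sigma\rangle+2N^{\beta-1}\|\sigma'-\sigma\|^\beta .$$

Part i) is convexity as seen by a price taker. It replaces the convexity assumption of [1], and neither assumption implies the other. For $\beta=1$, part ii) follows from Assumption 4 below. For $\beta=2$, it holds whenever $\nabla_2f_{i,t}/N$ is $1$-Lipschitz in $\sigma$.

We use the performance measures of [1]. Put

$$J_{i,t}(y)=f_{i,t}(y,\sigma(y,x_{-i,t})),\qquad X_i^\star=\{y\in X_i: g_t(y,x_{-i,t})\le0\text{ for all }t\in[T]\}.$$

The regret and the constraint violation are

$$\mathcal R_i(T)=\sup_{y\in X_i^\star}\sum_{t=1}^T\big(J_{i,t}(x_{i,t})-J_{i,t}(y)\big),\qquad \mathcal R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$

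The set $X_i^\star$ depends on the play. It equals $X_i$ when the coupled constraints are inactive. If it is empty, then $\mathcal R_i(T)=-\infty$. Our rate is

$$\mathcal M(T):=\sqrt T\max\{1,\sqrt T/N\}^\kappa,\qquad\kappa:=\max\Big\{\frac13,\frac n{n+2\beta}\Big\}.$$

### C. High Probability Bound

**Assumption 4.** After playing $x_{i,t}$, player $i$ observes $g_{i,t}(x_{i,t})$ and its $d_i\times m$ gradient matrix. For one $\hat\sigma\in\mathbb B$ of its choice, it also observes $\nabla_1F_{i,t}$ and $\nabla_2F_{i,t}$ at $(x_{i,t},\hat\sigma,\xi_{i,t})$. The noise of round $t$ is unobserved and independent of all earlier noise and decisions, including $x_t$. At every point, the two samples have norm at most $1$ and have means $\nabla_1f_{i,t}$ and $\nabla_2f_{i,t}$.

The sampled gradient in [1] is the combination $\nabla_1F_{i,t}+B_i^\top\nabla_2F_{i,t}/N$. Our algorithm uses its two terms separately.

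All our high probability bounds follow from Ville's inequality for nonnegative supermartingales. If an adapted sequence satisfies $\mathbb E[e^{\zeta_t}\mid\text{past}]\le1$, then with probability at least $1-\delta$,

$$\sum_{t\le t'}\zeta_t\le\ln(1/\delta)\quad\text{for all }t'. \tag{3}$$

## III. Main Results

Each player cuts its decision set into thin slices on which $B_ix_i$ is almost constant. It keeps one candidate decision and one weight per slice. To share gradients among slices, it merges them into groups and plays the barycenter of a group. Convexity controls the effect of this averaging on the first argument of the cost. The effect on the aggregate is controlled by the following procedure.

**Procedure** $\mathrm{Merge}(k)$. The input is a finite family of points $u_a\in\mathbb B$ with positive probabilities $p_a$. Partition $[-2,2]^n$ into $2^{kn}$ congruent cubes, and set $e_a^1=0$. For $s=1,\dots,16^k$:

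1. Group the indices $a$ according to the cube containing $u_a-e_a^s$.
2. Let $\hat u_a^s$ be the $p$-weighted mean of the input points in the group of $a$.
3. Set $e_a^{s+1}=\Pi_{\mathbb B}\big[e_a^s+\tfrac12 4^{-k}(\hat u_a^s-u_a)\big]$.

Return one of these $16^k$ groupings uniformly at random, and denote its means by $\hat u_a$.

**Lemma 2.** The output of $\mathrm{Merge}(k)$ has at most $2^{kn}$ groups, and

$$\sum_ap_a\,\mathbb E\|\hat u_a-u_a\|^2\le\sum_ap_a\|\mathbb E\hat u_a-u_a\|\le(n+2)4^{-k}.$$

*Proof:* See Appendix B.

We next describe the learner of one player, dropping the index $i$. For a horizon $H$, put

$$\rho=\frac1N,\qquad\theta=\max\{1,\rho\sqrt H\},\qquad K=\Big\lfloor\frac{2\log_2\theta}{n+2\beta}\Big\rfloor,$$

$$\gamma_k=\tfrac12\big(2^{k(n+2\beta)}\theta^{-2}\big)^{1/3}\ \ (0\le k<K),\qquad\gamma_K=1-\sum_{k<K}\gamma_k,$$

$$V=\sum_{k=0}^K\frac{2^{(k+1)n}}{\gamma_k},\qquad\eta=\frac1{10\sqrt{VH}}.$$

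Since $n+2\beta\ge3$, we have $\gamma_k\le2^{k-K-1}$ for $k<K$, so $\gamma_K\ge1/2$.

**Algorithm 1: Barycentric learner.**

*Initialization.* Cut $[-1,1]^n$ into $4^{Kn}$ congruent closed cubes $Q_v$. Let $\mathcal S$ index the nonempty slices $Y_v=\{x\in X:Bx\in Q_v\}$. For each $v\in\mathcal S$, choose $z_v\in Y_v$ and set $\nu_v=1$.

*Decision.*

1. Let $p_v=\nu_v/\sum_{v'}\nu_{v'}$. For $C\subseteq\mathcal S$, write $p_C=\sum_{v\in C}p_v$ and $z_C=\sum_{v\in C}p_vz_v/p_C$.
2. Let $\mathcal P_{K+1}$ be the partition of $\mathcal S$ into singletons. For $k=K,\dots,0$, obtain $\mathcal P_k$ by applying $\mathrm{Merge}(k)$ to $(Bz_C,p_C)_{C\in\mathcal P_{k+1}}$. Let $C_k(v)$ be the part of $\mathcal P_k$ containing $v$.
3. Draw $k\sim\gamma$ and $\bar v\sim p$ independently.
   - If $k=K$, set $C=C_K(\bar v)$ and output $z_C$.
   - If $k<K$, set $C=C_{k+1}(\bar v)$ and $C'=C_k(\bar v)$, and output a uniform point of the segment $[z_{C'},z_C]$.

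*Update, given feedback* $q\in\mathbb R^d$ and $q'\in\mathbb R^n$.

4. Put $P=\gamma_kp_C$. Set $\hat\ell_v=0$ and $\hat q_v=0$ for $v\notin C$. For $v\in C$, set

$$(\hat\ell_v,\hat q_v)=\frac1{P+5\eta}\begin{cases}\big(4+\langle q+B^\top q',z_C-z_{C'}\rangle,\ 0\big),&k<K,\\ \big(4+\langle q,z_v-z_C\rangle,\ q\big),&k=K.\end{cases}$$

5. With $\Delta_v=B(z_{C_K(v)}-z_v)$, compute $b_v=\rho\|\mathbb E\Delta_v\|+2\rho\,\mathbb E\|\Delta_v\|^\beta$. These expectations are averages over the $16^K$ groupings of $\mathrm{Merge}(K)$.
6. Set $\nu_v\leftarrow\nu_v\exp(\eta b_v-\eta\hat\ell_v)$ and $z_v\leftarrow\Pi_{Y_v}[z_v-\eta\hat q_v]$ for all $v$.

Randomized decisions make the aggregate jump from round to round, so the tracking scheme of [1] does not apply. The players instead draw their decisions early and average them before playing. Define

$$R(H,\delta)=c_12^{n/2}\mathcal M(H)\ln^2(eH/\delta),$$

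where $c_1\ge1$ is the absolute constant of Lemma 4 below.

**Algorithm 2: Distributed primal-dual scheme.**

The first $3D$ rounds are played arbitrarily. If $T>3D$, put

$$H=\lfloor T/(3D)\rfloor,\qquad R=R(H,\delta/(NT)),\qquad\lambda=\frac1{30R},\qquad\mu^\circ=\frac{\mathbf 1}{2mN}.$$

The later rounds are split by residue modulo $3D$. For each residue class, every player keeps a separate instance of Algorithm 1, a scale $\Lambda=1$ and a multiplier $\mu=\mu^\circ$. For a round $t$ in the class, player $i$ proceeds as follows.

1. Draw $x_{i,t}$ from Algorithm 1. During the $D$ communication steps before round $t$, run push-sum on the vectors $B_jx_{j,t}$ to obtain $\hat\sigma_{i,t}$.
2. Play $x_{i,t}$, query the oracle at $\hat\sigma_{i,t}$, and update Algorithm 1 with
$$q=\frac{\nabla_1F_{i,t}+\nabla g_{i,t}(x_{i,t})\mu}{2\Lambda},\qquad q'=\frac{\nabla_2F_{i,t}}{2\Lambda N}.$$
3. Run $D$ steps of push-sum on the vectors $g_{j,t}(x_{j,t})$, followed by $D$ steps of componentwise maxima. All players now hold the same vector $\hat g_t\in[-1,1]^m$.
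4. Set $[\mu]_l\leftarrow[\mu]_l(1+\lambda[\hat g_t]_l)$ for $l\in[m]$. If $\|\mu\|_1>\Lambda$, double $\Lambda$, reset $\mu$ to $\mu^\circ$, and restart Algorithm 1.

Each message contains $O(D(n+m))$ numbers. Per round, a player needs at most $T^2$ projections onto slices and polynomially many arithmetic operations.

**Remark 1.** Several ingredients come from earlier work. These are exponential weights with importance sampling [14], the shifted denominator of implicit exploration [15], hierarchical estimates [16], and gradients sampled along a segment [17]. The auxiliary sequence in Appendix D follows [18]. The dual update is inspired by the exponential potential of [19], and the use of residue classes comes from [20]. To our knowledge, Lemma 2 is new. Centroid quantizers return barycenters and dual quantizers [21] are unbiased, whereas we need exact barycenters and a small bias at once.

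To analyze Algorithm 1, consider losses $\ell_t(x)=\phi_t(x,Bx)$. The function $\phi_t$ may depend on earlier rounds but not on the learner's draws in round $t$. Let $\mathbb E_t$ denote expectation given the earlier rounds and $\phi_t$. Call the losses and feedback *admissible* if both of the following hold.

- The function $\phi_t$ is continuously differentiable on $X\times\mathbb B$ and convex in $x$, with $\|\nabla_1\phi_t\|\le1$, $\|\nabla_2\phi_t\|\le\rho$, and
$$\phi_t(x,u')\le\phi_t(x,u)+\langle\nabla_2\phi_t(x,u),u'-u\rangle+2\rho\|u'-u\|^\beta. \tag{4}$$
- The feedback satisfies $\|q\|,\|q'\|\le1$. Given also the draws of round $t$, the mean of $q$ is $\nabla_1\phi_t(x_t,Bx_t)$, and the mean of $q'$ is within $1/H$ of $\nabla_2\phi_t(x_t,Bx_t)$.

Put $\omega_k=(n+2)\rho2^{-\beta k}$ and $\bar\ell_t^{\,k}=\mathbb E_t\sum_{C\in\mathcal P_k}p_C\ell_t(z_C)$. For each slice $v$, define the affine function

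$$S_{v,t}(y)=\mathbb E_t\big[\ell_t(z_C)+\langle\nabla_1\phi_t(z_C,Bz_C),y-z_C\rangle\big],\qquad C=C_K(v).$$

**Lemma 3.** For admissible losses, the following hold in every round:

i) $0\le b_v\le10$ and $\sum_vp_vb_v\le3\omega_K$;

ii) $S_{v,t}(y)\le\ell_t(y)+b_v+\omega_K$ for all $y\in Y_v$;

iii) $\mathbb E_t\ell_t(x_t)\le\bar\ell_t^{\,K}+9\sum_{k<K}\gamma_k\omega_k$.

*Proof:* See Appendix C.

**Lemma 4.** There is an absolute constant $c_1\ge1$ such that, for admissible losses and feedback, Algorithm 1 satisfies with probability at least $1-\delta$

$$\sum_{t\le t'}\big(\ell_t(x_t)-\ell_t(y)\big)\le R(H,\delta)\qquad\text{for all }t'\le H\text{ and }y\in X.$$

*Proof:* See Appendix D.

We can now state the main results.

**Theorem 1.** Let Assumptions 1–4 hold, let $D$ be an averaging time, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 satisfies

$$\mathcal R_i(T)\le c\,2^{n/2}\sqrt D\,\mathcal M(T)\ln^2\frac{NT}\delta\qquad\text{for all }i\in[N].$$

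On the same event, if some profile in $\prod_iX_i$ satisfies all the coupled constraints, or if some $X_i^\star$ is nonempty, then

$$\mathcal R_g(T)\le c\,2^{n/2}N\sqrt{mD}\,\mathcal M(T)\ln^4\frac{mNT}\delta.$$

*Proof:* See Appendix E.

**Theorem 2.** Fix $n,N\ge1$, $T\ge4$ and $\beta\in[1,2]$. For every algorithm, even a centralized and randomized one, there is a time-invariant game satisfying Assumptions 2–4, with inactive coupled constraints and $d_1=O(n+\ln T)$, such that

$$\mathbb E\,\mathcal R_1(T)\ge\frac cn\,\mathcal M(T).$$

Moreover:

i) if $\beta=2$, then $f_1$ can be taken to be a convex function of $x_1$ plus a known multiple of $\langle B_1x_1,\sigma\rangle$;

ii) if $n\ge\beta$, the bound still holds when the oracle also returns the sampled cost value.

*Proof:* See Appendix F.

**Corollary 1.** Fix $n$ and $\beta$, and consider games satisfying Assumptions 1–4 with unrestricted decision dimensions. On networks whose averaging time is polylogarithmic in $NT$, the minimax expected regret is $\mathcal M(T)$ up to polylogarithmic factors. On any fixed network it is, up to such factors, of order

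$$T^{\max\{2/3,\ (n+\beta)/(n+2\beta)\}}.$$

*Proof:* Apply Theorem 1 with $\delta=1/T$, noting that $\mathcal R_i(T)\le4T$. Combine this with Theorem 2 and Lemma 1. ∎

The model in [1] allows nonlinear contributions $\psi_i(x_i)$ in place of $B_ix_i$. The last result shows why we exclude them.

**Theorem 3.** Let $n=1$, and allow $B_1x_1$ to be replaced by a convex quadratic that is $1$-Lipschitz on $X_1$. For every algorithm, there is a time-invariant game satisfying the remaining parts of Assumptions 2–4, with $f_1$ affine in $\sigma$ and $d_1=O(\ln T)$, such that $\mathbb E\,\mathcal R_1(T)\ge cT/N$.

*Proof:* See Appendix G.

**Remark 2.** The two terms in $\kappa$ have different causes. Without cost values, comparing two local minima requires paying to visit the ridge between them, which gives $1/3$. A player may also face $h^{-n}$ distant local minima separated by ridges of height $h^\beta/N$, each of which must be inspected separately. This gives $n/(n+2\beta)$. By Theorem 2-i), smoothness of the price beyond $\beta=2$ does not help.

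**Remark 3.** Algorithm 2 needs to know $T$, $N$, $\beta$, $D$ and $\delta$. Optimality is claimed only for the regret, and only up to the factors stated. We do not claim that the violation bound or the dependence on $D$ is optimal, or that play converges to an equilibrium.

## IV. An Illustrative Example

This example is analytical. In an electricity market, generator 1 chooses an output $x\in[0,1]$, and the other generators have fixed outputs in $[0,1]$ with total $b$. Suppose that the price exceeds the constant marginal cost of generator 1 by $\varphi(N\sigma-b)/N$. Here $\varphi$ is nonincreasing and continuously differentiable, with $|\varphi'|\le1$. It equals $1/4$ up to $1/3$ and equals $1/24$ from $2/3$ on. The cost

$$f_1(x,\sigma)=-x\,\varphi(N\sigma-b)/N$$

is linear in $x$ and satisfies Assumption 3 with $n=\beta=1$.

Full output earns $1/(24N)$ per round and is a strict local optimum. Reducing the output to $1/3$ earns $1/(12N)$. Projected gradient play started at full output never moves, even with exact gradients and aggregates, so its regret is at least $T/(24N)$.

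For $T\ge N^2$, Theorem 1 gives regret of order $T^{2/3}N^{-1/3}$, up to network and logarithmic factors. Under Assumptions 2–4, the same bound holds if the generator operates any number of units with convex costs and the price curve changes in every round.

## V. Conclusion

We determined the minimax regret of online stochastic games that are nonconvex only through a linear aggregate, up to logarithms, constants depending on $n$, and a network factor. The rate is governed by the number of players, the dimension of the aggregate, and the smoothness of the costs in it. Two questions remain open: whether the combined gradient of [1] suffices for the same rate, and whether an algorithm can adapt to an unknown $\beta$.

## Appendix

### A. Proof of Lemma 1

By Assumption 1, the set of nodes reached from a given node never shrinks, and it grows every $U$ steps until it contains all nodes. Hence every product of $NU$ consecutive matrices has all entries at least $r$.

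Row $i$ of $\Phi$ is obtained from the $i$-th unit vector by applying the transposes of $D/(NU)$ such products. These transposes are row-stochastic. The first makes every entry at least $r$, and none decreases the smallest entry. Each multiplies the gap between the largest and smallest entries by at most $1-r$. Therefore

$$\Big|\pi_{ij}-\frac1N\Big|\le\frac{(1-r)^{D/(NU)}}{Nr}\le\frac1{N^2T}.\qquad∎$$

### B. Proof of Lemma 2

Fix a step $s$ and one of its groups. Regard $u=u_a$ and $e=e_a^s$ as random vectors under $p$ conditioned on that group. Let $\operatorname{Var}$ denote the mean squared distance to the mean. Since $u-e$ lies in a cube of side $4\cdot2^{-k}$, we have $\operatorname{Var}(u-e)\le4n4^{-k}$. The mean of $\langle e,\hat u^s-u\rangle$ over the group equals

$$\tfrac14\big(\operatorname{Var}(u-e)-\operatorname{Var}(u+e)\big)\le n4^{-k}.$$

Summing over the groups gives $\sum_ap_a\langle e_a^s,\hat u_a^s-u_a\rangle\le n4^{-k}$.

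For each $a$, apply (1) to the sequence $e_a^s$, using $\|\hat u_a^s-u_a\|\le2$, and maximize over the comparator in $\mathbb B$. This gives

$$\Big\|\sum_s(\hat u_a^s-u_a)\Big\|\le\sum_s\langle e_a^s,\hat u_a^s-u_a\rangle+2\cdot4^k.$$

Multiplying by $p_a16^{-k}$ and summing over $a$ proves the second inequality.

Because $\hat u_a$ is a group mean, $\sum_ap_a\langle\hat u_a,u_a-\hat u_a\rangle=0$. Hence

$$\sum_ap_a\mathbb E\|u_a-\hat u_a\|^2=\sum_ap_a\langle u_a,u_a-\mathbb E\hat u_a\rangle.$$

The first inequality follows from $\|u_a\|\le1$. ∎

### C. Proof of Lemma 3

Drop the index $t$. For $C\in\mathcal P_{k+1}$, let $C'\in\mathcal P_k$ contain $C$, and put $\Delta_C=B(z_{C'}-z_C)$. By linearity, $Bz_{C'}$ is the group mean computed by $\mathrm{Merge}(k)$. Conditionally on $\mathcal P_{k+1}$, Lemma 2 and Jensen's inequality give

$$\rho\sum_Cp_C\|\mathbb E\Delta_C\|\le\omega_k,\qquad\rho\sum_Cp_C\mathbb E\|\Delta_C\|^\beta\le\omega_k. \tag{5}$$

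i) Use $\|\Delta_v\|\le2$, $\rho\le1$, and (5) with $k=K$.

ii) Convexity in the first argument gives $S_v(y)\le\mathbb E\,\phi(y,Bz_v+\Delta_v)$. By (4), this is at most $\phi(y,Bz_v)+b_v$. Since $Bz_v$ and $By$ both lie in $Q_v$,

$$\phi(y,Bz_v)\le\ell(y)+2\sqrt n\,4^{-K}\rho\le\ell(y)+\omega_K.$$

iii) Write $a_C=\nabla_2\phi(z_C,Bz_C)$, and let $k<K$. Convexity and (4) give

$$p_{C'}\ell(z_{C'})\le\sum_{C\subseteq C'}p_C\phi(z_C,Bz_{C'})\le\sum_{C\subseteq C'}p_C\big[\ell(z_C)+\langle a_C,\Delta_C\rangle+2\rho\|\Delta_C\|^\beta\big].$$

The vectors $a_C$ are determined by $\mathcal P_{k+1}$ and have norm at most $\rho$. So (5) yields $\bar\ell^{\,k}\le\bar\ell^{\,k+1}+3\omega_k$. Since $\omega_{k+1}\le\omega_k/2$, it follows that $\bar\ell^{\,k}\le\bar\ell^{\,K}+6\omega_k$.

Now let $x=sz_C+(1-s)z_{C'}$ with $s\in[0,1]$. Convexity and (4) give

$$\begin{aligned}\ell(x)&\le s\phi(z_C,Bx)+(1-s)\phi(z_{C'},Bx)\\&\le s\ell(z_C)+(1-s)\ell(z_{C'})+s(1-s)\langle a_C-a_{C'},\Delta_C\rangle+2\rho\|\Delta_C\|^\beta.\end{aligned}$$

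Average over $C$ and over the partitions. The term with $a_{C'}$ vanishes because $\sum_{C\subseteq C'}p_C\Delta_C=0$. By (5), the remaining error terms total at most $3\omega_k$. Thus the expected loss at level $k<K$ is at most $\bar\ell^{\,K}+9\omega_k$. At level $K$ it equals $\bar\ell^{\,K}$. Averaging over the levels proves iii). ∎

### D. Proof of Lemma 4

Let $\varepsilon=2K/H$ and $L=\ln((|\mathcal S|+2)/\delta)$. Put $A_t=4(K+1)-\ell_t(z_{\mathcal S})$, where $z_{\mathcal S}$ is the barycenter of all candidates in round $t$. Sums over $t$ run up to an arbitrary $t'\le H$. We apply (3) a total of $|\mathcal S|+2$ times, each with failure probability $e^{-L}$.

Given the partitions, the outcome $(k,C)$ has probability $P=\gamma_kp_C$, and

$$\sum_{(k,C)}p_C/P\le V. \tag{6}$$

The numerator of $\hat\ell_v$ always lies in $[0,8]$. For $k<K$, integration along the segment shows that its conditional mean is within $2/H$ of $4+\ell_t(z_C)-\ell_t(z_{C'})$. Since $\mathcal P_0=\{\mathcal S\}$, these means telescope. For each $v$, their sum over $k<K$ is within $\varepsilon$ of

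$$A_t-4+\ell_t(z_{C_K(v)}). \tag{7}$$

*Step 1: the total weight.* At level $K$, the $p$-weighted average of the numerators over $v\in C$ is exactly $4$. Using (6), (7) and $P/(P+5\eta)\ge1-5\eta/P$, we obtain

$$\mathbb E_t\sum_vp_v\hat\ell_v\ge A_t+\bar\ell_t^{\,K}-\varepsilon-40\eta V,\qquad\mathbb E_t\sum_vp_v\hat\ell_v^2\le64V.$$

Let $\Psi_t$ be the total weight at the start of round $t$. We have $\eta(b_v-\hat\ell_v)\le1$ and $(b_v-\hat\ell_v)^2\le100+\hat\ell_v^2$. The inequality $e^a\le1+a+a^2$ for $a\le1$ and Lemma 3-i) give

$$\mathbb E_t\frac{\Psi_{t+1}}{\Psi_t}\le\exp\Big(-\eta(A_t+\bar\ell_t^{\,K})+\eta(3\omega_K+\varepsilon)+204\eta^2V\Big).$$

By (3) and $\ln\Psi_1\le L$,

$$\frac{\ln\Psi_{t'+1}}\eta\le-\sum_t(A_t+\bar\ell_t^{\,K})+H(3\omega_K+\varepsilon+204\eta V)+\frac{2L}\eta. \tag{8}$$

*Step 2: the weight of one slice.* Fix $v$, and write $z_t,\hat\ell_t,\hat q_t,b_t$ for its variables in round $t$. Let $G_t$ be the gradient of the affine function $S_{v,t}$, so that $\|G_t\|\le1$. For the analysis only, define

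$$y_1=z_1,\qquad y_{t+1}=\Pi_{Y_v}[y_t+\eta(\hat q_t-G_t)].$$

Apply (1) to both $z_t$ and $y_t$, and add the results. For all $y\in Y_v$,

$$\sum_t\big(\langle\hat q_t,z_t-y_t\rangle+\langle G_t,y_t-y\rangle\big)\le\frac4\eta+\eta H+\frac{3\eta}2\sum_t\|\hat q_t\|^2.$$

With $Z_t=\hat\ell_t+\langle\hat q_t,y_t-z_t\rangle+\frac{3\eta}2\|\hat q_t\|^2$, this reads

$$\sum_t\hat\ell_t\le\sum_tZ_t+\sum_t\langle G_t,y-y_t\rangle+\frac4\eta+\eta H. \tag{9}$$

If $v\notin C$, then $Z_t=0$. If $v\in C$, then

$$Z_t\le\frac a{P+5\eta}+\mathbf 1_{\{k=K\}}\frac{3\eta}{2(P+5\eta)^2}.$$

Here $a\in[0,8]$ is the numerator of $\hat\ell_t$ when $k<K$, and $a=4+\langle q,y_t-z_C\rangle\in[2,6]$ when $k=K$. The inequality $\ln(1+s)\ge s/(1+s/2)$ for $s\ge0$ gives, in both cases,

$$\ln\Big(1+\frac{\eta a}P\Big)\ge\frac{\eta a}{P+4\eta}\ge\frac{\eta a}{P+5\eta}+\frac{\eta^2a}{(P+5\eta)^2}\ge\eta Z_t.$$

At each level, exactly one outcome has $v\in C$, and its probability is $P$. Hence (7) gives

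$$\mathbb E_te^{\eta Z_t}\le1+\eta\big(A_t+S_{v,t}(y_t)+\varepsilon\big).$$

By (3), we get $\sum_tZ_t\le\sum_t(A_t+S_{v,t}(y_t))+H\varepsilon+L/\eta$. Insert this into (9), and use $S_{v,t}(y_t)+\langle G_t,y-y_t\rangle=S_{v,t}(y)$ together with Lemma 3-ii). For all $y\in Y_v$ simultaneously,

$$\frac{\ln\Psi_{t'+1}}\eta\ge\sum_t(b_t-\hat\ell_t)\ge-\sum_t(A_t+\ell_t(y))-H(\omega_K+\varepsilon+\eta)-\frac{4+L}\eta. \tag{10}$$

*Step 3: the realized loss.* The function $\ell_t$ varies by at most $4$ on $X$. Hoeffding's lemma and (3) give

$$\sum_t(\ell_t(x_t)-\mathbb E_t\ell_t(x_t))\le2\eta H+L/\eta.$$

Combine this with (8), (10) and Lemma 3-iii). Since the slices cover $X$, every $y\in X$ satisfies

$$\sum_t(\ell_t(x_t)-\ell_t(y))\le\frac{4+4L}\eta+207\eta VH+4H\omega_K+9H\sum_{k<K}\gamma_k\omega_k+4K. \tag{11}$$

*Step 4: the parameters.* By definition, $2^{K(n+2\beta)}\le\theta^2<2^{(K+1)(n+2\beta)}$ and $\rho H\le\theta\sqrt H$. Put $r_k=(\theta2^{k(n-\beta)})^{1/3}$. For $k\le K$, we have $r_k\le\theta^{1/3}$ if $n\le\beta$, and $r_k\le\theta^{n/(n+2\beta)}$ otherwise. So $r_k\le\theta^\kappa$. Substitution gives

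$$\frac{2^{kn}}{\gamma_k}=2r_k^2,\qquad H\gamma_k\omega_k\le(n+2)\sqrt H\,r_k\qquad(k<K),$$

$$\frac{2^{Kn}}{\gamma_K}\le2\theta^{2\kappa},\qquad H\omega_K\le4(n+2)\sqrt H\,\theta^\kappa.$$

In particular, $V\le2^{n+1}(K+1)\theta^{2\kappa}$. Also $K\le\log_2H$, $|\mathcal S|\le H^2$ and $\sqrt H\theta^\kappa=\mathcal M(H)$. Thus the right side of (11) is at most $R(H,\delta)$ for an absolute $c_1$. ∎

### E. Proof of Theorem 1

One round contributes at most $4$ to a regret and at most $N$ to each constraint. The initial $\min\{3D,T\}\le\sqrt{3DT}$ rounds therefore fit within both bounds, and we may assume $T>3D$.

Fix a residue class, which has at most $H$ rounds. A *phase* is the set of its rounds between two restarts. A phase is *completed* if it ends with a restart. The last phase, which may be empty, is not completed. Throughout a phase, $\Lambda$ is constant, $\mu_t>0$ and $\|\mu_t\|_1\le\Lambda$.

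*Step 1: the primal inequality.* With $\pi_{ij}$ taken from the push-sum run that produces $\hat\sigma_{i,t}$, define

$$\phi_t(x,u)=\frac1{2\Lambda}\Big[f_{i,t}\Big(x,\ \pi_{ii}u+\sum_{j\ne i}\pi_{ij}B_jx_{j,t}\Big)+\mu_t^\top g_{i,t}(x)\Big].$$

The players draw independently, and $\mu_t$ and $\Lambda$ are set before the draws. So $\phi_t$ does not depend on player $i$'s draws for round $t$. By (2), $N\pi_{ii}\le5/4$, so Assumptions 2–4 give (4) and the gradient bounds. The feedback $q$ is unbiased, and $q'$ has bias at most $|\pi_{ii}-1/N|\le1/H$. The losses and feedback are therefore admissible.

Apply Lemma 4 conditionally at the start of each phase, padding the phase with zero losses after it ends. There are at most $NT$ pairs of a player and a starting round. So with probability at least $1-\delta$, the lemma holds with the bound $R$ for all players and all phases of all classes. We work on this event.

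By (2), the cost term in $2\Lambda\phi_t(y,B_iy)$ is within $1/(NT)$ of $J_{i,t}(y)$. For a phase $I$, put $E_i(y)=\sum_{t\in I}(J_{i,t}(x_{i,t})-J_{i,t}(y))$. Then all $y\in X_i$ satisfy

$$E_i(y)+\sum_{t\in I}\mu_t^\top\big(g_{i,t}(x_{i,t})-g_{i,t}(y)\big)\le2\Lambda R+2\le4\Lambda R. \tag{12}$$

*Step 2: the dual inequality.* Let $\mu^+$ be the multiplier at the end of the phase, before any reset. The update gives $\lambda\sum_{t\in I}\mu_t^\top\hat g_t=\|\mu^+\|_1-1/(2N)$. By (2), each component of $N\hat g_t-g_t(x_t)$ is at most $1/T$ in absolute value. Hence

$$\sum_{t\in I}\mu_t^\top g_t(x_t)\ge\begin{cases}15N\Lambda R-\Lambda,&\text{if }I\text{ is completed},\\-15R-\Lambda,&\text{always}.\end{cases} \tag{13}$$

*Step 3: regret.* For $y\in X_i^\star$, we have $g_{i,t}(x_{i,t})-g_{i,t}(y)\ge g_t(x_t)$. So (12) and (13) give $E_i(y)\le-10\Lambda R$ in a completed phase, and $E_i(y)\le5\Lambda R+15R$ in the last phase.

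If the last phase has scale $\Lambda>1$, the preceding phase has scale $\Lambda/2$ and contributes at most $-5\Lambda R$. In all cases, the class contributes at most $20R$. Summing over the $3D$ classes and using $3D\,\mathcal M(H)\le\sqrt{3D}\,\mathcal M(T)$ proves the regret bound.

*Step 4: violation.* Always $E_i(y)\ge-4H$. If some $X_i^\star$ is nonempty, Step 3 therefore gives $10\Lambda R\le4H$ in every completed phase.

Suppose instead that a profile $\bar y$ satisfies all the constraints. Sum (12) over $i$ with $y=\bar y_i$, and apply (13). In a completed phase this gives $-4NH+15N\Lambda R-\Lambda\le4N\Lambda R$, so again $10\Lambda R\le4H$.

In either case every phase has $\Lambda\le2H$, and there are at most $2+\log_2H$ phases. Also $\|\mu^+\|_1\le2\Lambda\le4H$. The inequality $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$ gives

$$\lambda\sum_{t\in I}[\hat g_t]_l-\lambda^2H\le\ln\frac{[\mu^+]_l}{[\mu^\circ]_l}\le\ln(8mNH).$$

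Since $H\le R^2$, it follows that $\sum_{t\in I}[g_t(x_t)]_l\le32NR\ln(8mNH)$. Summing over phases and classes and taking the norm over the $m$ components completes the proof. ∎

### F. Proof of Theorem 2

Take $g_{i,t}\equiv-\mathbf 1$. Players $j\ne1$ have $X_j=\{0\}$ and zero costs. We drop the index $1$. The testing argument follows the pattern of [14]. It uses the following fact: for $0\le\epsilon\le1/2$, the relative entropy of a fair sign with respect to a sign of mean $\pm\epsilon$ is $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$.

Suppose first that $T\le N^2$. Let $X=[-1,1]$, $B=0$ and $F=\xi x$, where $\xi$ is a sign of mean $\pm\epsilon$ and $\epsilon=1/(4\sqrt T)$. The regret is $\epsilon\sum_t(1\pm x_t)$. By Pinsker's inequality, each of the two laws of the history is within total variation distance $1/4$ of the law under fair signs. So the two expected regrets sum to at least $\epsilon T=\sqrt T/4$, even if $\xi$ is observed. From now on, let $\theta=\sqrt T/N>1$.

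*Step 1: the decision set.* Fix an integer $J\ge2$, and put

$$M=J^n,\qquad h=\frac1{2\sqrt nJ},\qquad\omega=\frac{h^\beta}N.$$

Let $u_1,\dots,u_M$ be the points of $h\{1,\dots,J\}^n$. Choose unit vectors $v_1,\dots,v_M$ in dimension $\lceil400\ln M\rceil$ with pairwise inner products at most $1/10$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $X$ be the convex hull of the points $a_k=(u_k,\|u_k\|^2,v_k/2)$, which lie in the unit ball. For $x=(u,r,w)\in X$, set

$$Bx=u,\qquad s_k(x)=2\langle v_k,w\rangle,\qquad s^*(x)=\max\{0,s_1(x),\dots,s_M(x)\}.$$

If $x=\sum_k\alpha_ka_k$ is a convex combination, then $2\alpha_k-1\le s_k\le0.9\alpha_k+0.1$. In particular, at most one $s_k$ exceeds $0.6$.

*Step 2: the known part of the cost.* We need a function $f^0(x,\sigma)$, affine in $x$, such that

$$f^0(x,\sigma(x))\ge\omega(1-s^*(x))\ \text{ on }X,\qquad f^0(a_k,\sigma(a_k))=0\ \text{ for all }k. \tag{14}$$

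With $b(z)=[1-4\|z\|^2]_+^2$, take

$$f^0(x,\sigma)=\omega\Big(1-\sum_ks_k(x)\,b\Big(\frac{N\sigma-u_k}h\Big)\Big).$$

At most one bump is nonzero at any point, so (14) holds. With absolute implied constants, $\|\nabla_1f^0\|=O(1)$ and $\|\nabla_2f^0\|=O(h^{\beta-1})$. Moreover, $\nabla_2f^0$ is $O(Nh^{\beta-2})$-Lipschitz in $\sigma$. Hence

$$\|\nabla_2f^0(x,\sigma)-\nabla_2f^0(x,\sigma')\|=O\big(h^{\beta-1}\min\{1,N\|\sigma-\sigma'\|/h\}\big)=O\big((N\|\sigma-\sigma'\|)^{\beta-1}\big).$$

Integration gives Assumption 3-ii) up to an absolute factor.

For $\beta=2$, we may instead take $f^0(x,\sigma)=4(r/N-\langle u,\sigma\rangle)$, which gives statement i). In this case (14) follows from

$$r-\|u\|^2=\frac12\sum_{j,k}\alpha_j\alpha_k\|u_j-u_k\|^2\ge\frac{h^2}2\big(1-\max_k\alpha_k\big)\ge\frac{h^2}4(1-s^*).$$

*Step 3: the unknown part.* Fix a nondecreasing $C^2$ function $\zeta$ that equals $0$ up to $0.6$ and equals $1$ from $0.9$ on. Put $A=\max|\zeta''|\ge1$ and $\chi(s)=\frac A2[s-0.6]_+^2$. Both $\chi$ and $\chi-\zeta$ are convex. For $0<\epsilon\le\omega/(2A)$, define

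$$F(x,\sigma,\xi)=f^0(x,\sigma)+\sum_k\big(\epsilon\chi(s_k(x))+\xi_k\zeta(s_k(x))\big),$$

where the $\xi_k$ are independent signs. Under hypothesis $0$, all of them are fair. Under hypothesis $j\in[M]$, the sign $\xi_j$ has mean $-\epsilon$ and the others are fair.

Under each hypothesis, $\mathbb EF$ is convex in $x$. At most one term of the sum is nonzero at any point of $X$. So Assumptions 3 and 4 hold after multiplying $F$ by a small absolute constant. This only rescales the regret, and we omit the factor.

Let $\ell_j(x)$ be the expected cost at $(x,\sigma(x))$ under hypothesis $j$, and put $\ell^*=\epsilon\chi(1)$. Since $\chi'\le A$ on $[0,1]$, (14) gives

$$\ell_0(x)\ge\ell^*+\frac\omega2(1-s^*(x)),\qquad\ell_0(a_k)=\ell^*,\qquad\ell_j=\ell_0-\epsilon\zeta(s_j).$$

Let $T_j$ count the rounds with $s_j>0.6$, and let $T_j'$ count those with $0.6<s_j<0.9$. Then $\sum_jT_j\le T$. The regret is at least $\frac\omega{20}\sum_jT_j'$ under hypothesis $0$, and at least $\epsilon(T-T_j)$ under hypothesis $j$.

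*Step 4: information.* The sampled gradients depend on $\xi_j$ only in the rounds counted by $T_j'$, whatever $\hat\sigma$ is queried. By the chain rule, the law of the history under hypothesis $0$ has relative entropy at most $\epsilon^2\mathbb E_0T_j'$ with respect to its law under hypothesis $j$. Put $Q=\mathbb E_0\sum_jT_j'$. Pinsker's and Jensen's inequalities give

$$\frac1M\sum_j\mathbb E_jT_j\le\frac TM+T\sqrt{\frac{\epsilon^2Q}{2M}}.$$

If $Q\le M/(8\epsilon^2)$, some hypothesis $j$ has expected regret at least $\epsilon T/4$. Otherwise, hypothesis $0$ has expected regret at least $\omega M/(160\epsilon^2)$. Take $\epsilon=\min\{\omega,(\omega M/T)^{1/3}\}/(2A)$. Then some hypothesis has expected regret at least an absolute constant times

$$\min\{\omega T,\ (\omega M)^{1/3}T^{2/3}\}. \tag{15}$$

*Step 5: the scale.* Since $\omega\ge J^{-\beta}/(4nN)$, the quantity (15) is at least

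$$\frac{\sqrt T}{4n}\min\{\theta J^{-\beta},\ (\theta J^{n-\beta})^{1/3}\}.$$

If $n<\beta$, take $J=2$, which makes the minimum at least $\theta^{1/3}/4$. If $n\ge\beta$, take $J=\lceil\theta^{2/(n+2\beta)}\rceil+1\le3\theta^{2/(n+2\beta)}$, which makes it at least $\theta^{n/(n+2\beta)}/9$. In both cases $M\le3^nT$, so the dimension is $O(n+\ln T)$.

For statement ii), the sampled value depends on $\xi_j$ only in the rounds counted by $T_j$. So the displayed inequality of Step 4 holds with $Q$ replaced by $T$. Take $\epsilon=\min\{\omega/(2A),\sqrt{M/(8T)}\}$. Some hypothesis then has expected regret at least $\epsilon T/4$. With the second choice of $J$, this is at least an absolute constant times $\sqrt T\theta^{n/(n+2\beta)}/n$. ∎

### G. Proof of Theorem 3

Use the construction of Appendix F with $M=T$, all $u_k=0$, and $\omega=1/N$. Let the contribution of player 1 be $\|w\|^2$, which is $1$-Lipschitz on $X$ because $\|w\|\le1/2$. Take $f^0(x,\sigma)=1/N-4\sigma$.

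For $x=\sum_k\alpha_ka_k$, we have $4\|w\|^2=\sum_k\alpha_ks_k\le s^*$, and $4\|w\|^2=1$ at each $a_k$. So (14) holds, and Steps 3 and 4 apply unchanged. The quantity (15) now equals $T/N$, and the dimension is $O(\ln T)$. ∎
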